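# SCORE-SPECIFIC MINIMAX RATES FOR THE ADVERSARIAL-MOMENT RISK IN NONPARAMETRIC INSTRUMENTAL VARIABLES REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast the adversarial-moment risk can decay in nonparametric instrumental-variable (IV) mean, expectile, and quantile regression. Let the structural function and the critics have Hölder smoothness $\zeta$, in dimensions $d$ and $p$ respectively. A recent analysis gives all three scores the rate $n^{-\zeta/(\max(d,p)+2\zeta)}$. Under the same assumptions, we obtain a polynomially faster rate for every $(\zeta,d,p)$. Matching lower bounds show that the new exponents are optimal whenever $p\le d$, $\zeta\ge p/3$, or $\zeta\ge d$. If the instrument has a bounded density, we determine the optimal exponents without these restrictions. Both optimality statements exclude one narrow parameter band for the mean score. The optimal exponent depends on the score. Up to logarithms, the rate $n^{-1/2}$ is attainable exactly when $\zeta\ge p/2$ and, respectively, $\zeta\ge d/3$, $\zeta\ge d/2$, or $\zeta\ge d$.

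## 1 INTRODUCTION

An IV model requires a score of the residual $Y-f_0(X)$ to have conditional mean zero given an instrument $Z$. Adversarial methods judge a candidate $f$ by the largest correlation between its score and a critic $g(Z)$. This adversarial-moment risk is meaningful without any assumption on instrument strength.

Anonymous (2026, Theorem 4.1) analyzes this risk for Hölder classes and proves the common bound $n^{-\zeta/(\max(d,p)+2\zeta)}(\log n)^{3/2}$ for the mean, expectile, and quantile scores. A stronger benchmark comes from uniform convergence of the empirical game, as in Lewis & Syrgkanis (2018). Applied to the Hölder balls themselves, that argument gives the exponent $\min\{\zeta/d,\zeta/p,1/2\}$, with $\zeta/(d+\zeta)$ in place of $\zeta/d$ for quantiles. We ask what the best possible exponent is. Our contributions are as follows.

- We screen candidates using pairs of observations with nearby instruments. For all three scores, this removes the barrier $n^{-\zeta/p}$ imposed by uniform convergence over the critics.
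- For the mean score, we construct estimators that leave the Hölder ball and thereby also remove the barrier $n^{-\zeta/d}$. They beat the uniform-convergence exponent whenever it is below $1/2$.
- We prove lower bounds over point-identified models. They show that the second improvement is impossible for expectiles and quantiles, so the three scores have no common optimal rate.

### 1.1 Paper organization

Section 2 defines the models, Section 3 the estimators, and Section 4 states the rates. Section 5 concludes. Appendices A–E contain related work, definitions, the component bounds, their proofs, and auxiliary lemmas.

## 2 PRELIMINARIES

We observe $n$ i.i.d. copies of $(Y,X,Z)\in\mathbb R\times[0,1]^d\times[0,1]^p$ with law $P$. The symbols $P$ and $P_n$ also denote population and empirical averages. We write $u\lesssim v$ for $u\le Cv$, and $u\lessapprox v$ for $u\le C(\log n)^Cv$. Constants depend only on the fixed model parameters. "With high probability" means with probability $1-O(n^{-3})$.

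**Scores and risk.** Fix $\tau\in(0,1)$. The three scores are
$$\varrho_m(u)=u,\qquad \varrho_e(u)=u+(2\tau-1)|u|,\qquad \varrho_q(u)=\tau-\mathbf 1\{u\le0\}.$$
The label $e$ presupposes $\tau\ne1/2$, since otherwise $\varrho_e=\varrho_m$. Let $\mathcal F^*$ and $\mathcal G^*$ be the Hölder balls of smoothness $\zeta$ and radius $B_0$ on $[0,1]^d$ and $[0,1]^p$. For $s\in\{m,e,q\}$, put
$$\vartheta_f=\varrho_s\{Y-f(X)\},\qquad M(f)=\mathbb E(\vartheta_f\mid Z),\qquad \mathcal L(f)=\sup_{g\in\mathcal G^*}|P\{\vartheta_f\,g(Z)\}|.$$

**Models.** The class $\mathcal P_s$ consists of the laws with the following properties.

1. Some $f_0\in\mathcal F^*$ satisfies $M(f_0)=0$, and it is unique in $\mathcal F^*$ up to $P_X$-null sets.
2. If $s\in\{m,e\}$, then $\mathbb E\{\exp(Y^2/K_Y^2)\mid Z\}\le2$.
3. If $s=q$, then $Y$ has a conditional density given $(X,Z)$ bounded by $M_0$.

These are the distributional assumptions of Anonymous (2026). For a fixed $D\ge2$, the subclass $\mathcal P_s^D$ also requires $Z$ to have a Lebesgue density bounded by $D$. The minimax risk is
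$$\mathfrak M_n(\mathcal P)=\inf_{\widehat f}\sup_{P\in\mathcal P}\mathbb E\,\mathcal L(\widehat f).$$
The infimum is over all estimators, possibly randomized, whose supremum norm has a nonrandom bound. That bound may grow arbitrarily fast with $n$.

**Exponents.** Set
$$a=\zeta/d,\qquad b=\min\{\zeta/p,1/2\},\qquad N=n^{1/(1+2a)},$$
$$\Theta_s(\rho)=\min\Big\{\frac{a+b}{1+2a},\ (1+\rho)b,\ \kappa_s\Big\},\qquad \kappa_m=a(1+b),\quad \kappa_e=a,\quad \kappa_q=\frac a{1+a},$$
$$\rho_m=\rho_e=\min\Big\{\frac12,\frac{2a}{1+2a}\Big\},\qquad \rho_q=\min\Big\{\frac12,\frac{2a}{1+3a}\Big\}.$$
In the estimators and upper bounds, $\rho=1$ for the model $\mathcal P_s^D$ and $\rho=\rho_s$ for the model $\mathcal P_s$.

## 3 METHOD

A *level* is the number of cubes in a dyadic partition, denoted by $J$ for $X$ and by $K$ for $Z$. Appendix B defines the local monomial vectors $\pi_J,\pi_K$, the truncations $f_{\le N},g_{\le N}$, the coarse critic class $\mathcal G_N$, and the $\delta$-nets $\mathcal N_\delta\subset\mathcal F^*$. In Sections 3.1 and 3.2, $Y$ is first clipped to $[-\log n,\log n]$ if $s\ne q$. The constants $C_1,C_2$ are sufficiently large.

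### 3.1 A screened minimax estimator for all scores

Fix a level $N<K\le n^2$ and let $\xi_i(f)=\vartheta_f(X_i,Y_i)\pi_K(Z_i)$. If a cell $Q$ contains $n_Q$ instruments, arrange their indices in order into $k_Q=\lfloor n_Q/2\rfloor$ disjoint pairs $(i_l,j_l)$. Summing over cells with $k_Q\ge1$, define
$$T_K(f)=\begin{cases}\sum_Q k_Q^{-1}\big\langle\sum_l\xi_{i_l}(f),\sum_l\xi_{j_l}(f)\big\rangle,&K\le n,\\[2pt] \sum_Q\sum_l\langle\xi_{i_l}(f),\xi_{j_l}(f)\rangle,&K>n.\end{cases}$$
Let $m_K=n^2/K$ if $K>n$ and the model is $\mathcal P_s^D$, and let $m_K=n$ otherwise. Put
$$\delta_K=(K/n^2)^{a/(1+4a)}\quad(K\le n),\qquad \delta_K=m_K^{-\rho_s/2}\quad(K>n).$$
Let $f^{(K)}$ be a nearest point to $f$ in $\mathcal N_{\delta_K}$. Take $\delta_0=n^{-a/(1+a)}$ for $s=q$ and $\delta_0=1/n$ otherwise. The screened set is
$$\widehat{\mathcal C}=\big\{f\in\mathcal N_{\delta_0}:\ T_K(f^{(K)})\le m_K\delta_K^2(\log n)^{C_1}\text{ for all levels }N<K\le n^2\big\},$$
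replaced by $\{0\}$ if it is empty. The first estimator is
$$\widehat f_1\in\operatorname*{argmin}_{f\in\widehat{\mathcal C}}\ \sup_{g\in\mathcal G_N}|P_n(\vartheta_fg)|.$$

### 3.2 IV mean regression with a critic-indexed correction

Suppose that $s=m$ and $a<1/2$. Splitting the data changes only constants, so assume three independent samples of size $n$, with empirical measures $P_n^{(1)},P_n^{(2)},P_n$. For the cells $R$ of level $J$, define
$$\widehat p(R)=P_n^{(1)}(X\in R)+1/J,\qquad \chi_J(x)=\big(\mathbf 1_R(x)\pi_J(x)\,\widehat p(R)^{-1/2}\big)_R,\qquad \phi_J=J^{-a}\chi_J.$$
Let $J_*=n^{1+b}$, and let $\phi$ stack the $\phi_J$ with $N<J\le J_*$. Put
$$(\widehat Ag)(x)=\big\langle\phi(x),P_n^{(2)}\{\phi(X)g(Z)\}\big\rangle,\qquad \varepsilon=n^{-\min\{\Theta_m(\rho),\,2a/(1+2a)\}}.$$
Compute $\widehat{\mathcal C}$ from the third sample. Choose $(f,g)\in\widehat{\mathcal C}\times\mathcal G_N$ to minimize
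$$\widehat{\mathcal J}(f,g)=\sup_{g'\in\mathcal G_N}\big|P_n\{(Y-f_{\le N}-\widehat Ag/\varepsilon)g'\}\big|+|P_n(g\,\widehat Ag)|/\varepsilon,$$
and return $\widehat f_2=f_{\le N}+\widehat Ag/\varepsilon$. The criterion is continuous on a compact finite-dimensional set, so a measurable minimizer exists.

### 3.3 IV mean regression by one pass of descent–ascent

Again let $s=m$ and $a<1/2$. Now let $\phi$ stack all $\phi_J$ with $J\le J_*$. Define $\chi_K(z)$ from $P_n^{(1)}$ in the same way as $\chi_J$, and let $\psi$ stack $\psi_K=K^{-b/2}\chi_K$ for $K\le n$. Put
$$\varepsilon=n^{-\min\{b,\,a(1+b)\}},\qquad \Gamma=n\varepsilon^2(\log n)^{C_2},\qquad \eta=(16n\Gamma)^{-1/2}.$$
Start from $v_0=0$ and $w_0=0$. On fresh observations $t=0,\dots,n-1$, iterate
$$v_{t+1}=v_t+\eta\,\phi(X_t)\psi(Z_t)^\top w_t,\qquad w_{t+1}=w_t+\eta\,\psi(Z_t)\{Y_t-\phi(X_t)^\top v_t\}.$$
The estimator $\widehat f_3$ is $\bar f=n^{-1}\sum_{t<n}\phi^\top v_t$, clipped to $[-n,n]$.

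## 4 THEORETICAL ANALYSIS

### 4.1 Population risk bounds

Call $(\zeta,d,p)$ *exceptional* if both $p<d<p+\zeta$ and $p/4<\zeta<p/2$. No triple with $d\le p$ or $\zeta\le1$ is exceptional.

**Theorem 4.1 (Score-specific minimax rates).** *Let $s\in\{m,e,q\}$. If $s=m$, suppose that $(\zeta,d,p)$ is not exceptional.*

1. *With no condition on the marginal laws of $X$ and $Z$,*
$$n^{-\Theta_s(1/2)}\lesssim\mathfrak M_n(\mathcal P_s)\lessapprox n^{-\Theta_s(\rho_s)}.$$
*The two exponents coincide if $p\le d$, if $\zeta\ge p/3$, or if $\rho_s=1/2$. The last condition means $\zeta\ge d/2$ for $s\in\{m,e\}$ and $\zeta\ge d$ for $s=q$.*

2. *With a bounded instrument density,*
$$n^{-\Theta_s(1)}\lesssim\mathfrak M_n(\mathcal P_s^D)\lessapprox n^{-\Theta_s(1)}.$$

*For $s=m$ and an exceptional triple, the lower bounds remain valid. The upper bounds then hold with their exponents capped at $\max\{b,2a/(1+2a)\}$, which lowers them by at most $1/16$. None of the upper bounds uses uniqueness of $f_0$.*

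Each entry of $\Theta_s$, and the cap, strictly exceeds $\zeta/(\max(d,p)+2\zeta)$. The improvement over Anonymous (2026) is therefore polynomial for every score and every triple.

**Corollary 4.2 (Root-$n$ thresholds).** *The bound $\mathfrak M_n(\mathcal P_s)\lessapprox n^{-1/2}$ holds if and only if $\zeta\ge p/2$ and*
$$\zeta\ge d/3\quad(s=m),\qquad \zeta\ge d/2\quad(s=e),\qquad \zeta\ge d\quad(s=q).$$

Table 1: Exponents over $\mathcal P_s$. The last three columns are minimax optimal.

| $(\zeta,d,p)$ | Anonymous (2026) | Mean | Expectile | Quantile |
|---|---|---|---|---|
| $(1,3,2)$ | $1/5$ | $1/2$ | $1/3$ | $1/4$ |
| $(2,10,10)$ | $1/7$ | $6/25$ | $1/5$ | $1/6$ |
| $(4,10,10)$ | $2/9$ | $4/9$ | $2/5$ | $2/7$ |
| $(2,1,10)$ | $1/7$ | $3/10$ | $3/10$ | $3/10$ |

In the last row, a bounded instrument density raises the optimal exponent to $2/5$, whereas uniform convergence gives $1/5$.

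### 4.2 Networks and strong structural norms

The estimator $\widehat f_1$ lies in $\mathcal F^*$, and $\mathcal L$ is Lipschitz in the supremum norm. A sufficiently accurate uniform ReLU approximation of $\widehat f_1$ therefore has the same rate.

The proof of the structural $L^2$ bound in Anonymous (2026, Theorem 4.2) uses the estimator only through its moment risk and an assumed localization event. If that theorem's link and localization hypotheses hold for our estimators, the faster rates above can be substituted into it.

## 5 CONCLUSION

The adversarial-moment risk can decay polynomially faster than the previously established common rate, and its optimal exponent separates the three scores. Two cases are not settled here. One is the exceptional band for the mean. The other is the part of $\mathcal P_s$ where $\Theta_s(\rho_s)<\Theta_s(1/2)$, which requires $p>d$ and low smoothness. All three estimators use $\zeta$, and the first two search over a net, so we make no claim of computational efficiency for them.

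## REFERENCES

Angrist, J. and Krueger, A. Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econ. Statist.*, 1995.

Anonymous. Deep minimax estimation for nonparametric instrumental variables regression. Submitted to ICLR 2027, 2026.

Bach, F. and Moulines, E. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W., and White, P. Testing closeness of discrete distributions. *J. ACM*, 2013.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness. *COLT*, 2023.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

Diakonikolas, I. and Kane, D. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

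Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. Minimax estimation of conditional moment models. *NeurIPS*, 2020.

Dubhashi, D. and Ranjan, D. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.

Feng, X., Jiang, X., Jiao, Y., Kang, L., and Liu, J. Conditional diffusion for nonparametric instrumental variable quantile regression. arXiv:2608.08204, 2026.

Hu, L., Peale, C., and Reingold, O. Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*, 2022.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lewis, G. and Syrgkanis, V. Adversarial generalized method of moments. arXiv:1803.07164, 2018.

Liang, T. How well generative adversarial networks learn distributions. *JMLR*, 2021.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

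Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M., and Póczos, B. Nonparametric density estimation under adversarial losses. *NeurIPS*, 2018.

Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

Zheng, J. X. A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics*, 1996.

# APPENDIX

## A RELATED WORK

The models and the risk are those of Anonymous (2026). Lewis & Syrgkanis (2018) control adversarial moment games by the Rademacher complexity of score–critic products. Other IV results concern different losses and need further structure. Dikkala et al. (2020) bound the projected $L^2$ error when the critics approximate the conditional moments. Bennett et al. (2023) bound structural error under source and realizability conditions. Feng et al. (2026) treat IV quantiles with a smooth conditional density. Here the conditional law given $Z$ need not vary smoothly.

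The entry $(a+b)/(1+2a)$ has the form of the known exponent for density estimation under adversarial losses (Singh et al., 2018; Liang, 2021). When $X=Z$, the mean risk is the multiaccuracy error, whose joint dependence on two function classes is studied by Hu et al. (2022).

Several techniques below are borrowed. Products of nearby residuals appear in specification testing (Zheng, 1996), and sample splitting against overfitted instruments appears in Angrist & Krueger (1995). Collision statistics, pilot reweighting of cells, and the masking of light atoms by heavy ones come from distribution testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas & Kane, 2016). Averaged stochastic descent–ascent is standard (Nemirovski et al., 2009), and so are covariance recursions for linear stochastic approximation (Bach & Moulines, 2013).

## B DEFINITIONS

**Hölder balls and nets.** Write $\zeta=k+\gamma$ with $k\in\mathbb N_0$ and $\gamma\in(0,1]$. The Hölder norm is the largest supremum norm of a derivative of order at most $k$, plus the largest $\gamma$-Hölder seminorm of a derivative of order $k$. By the Kolmogorov–Tikhomirov bound, $\mathcal F^*$ has supremum-norm $\delta$-nets $\mathcal N_\delta\subset\mathcal F^*$ with $\log|\mathcal N_\delta|\lesssim\delta^{-1/a}$.

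**Multiscale expansions.** On each cell of level $K$, let $\pi_K$ list the monomials of degree at most $k$ in the rescaled local coordinates, normalized so that $|\pi_K|\le1$. Differences of piecewise Taylor polynomials at successive levels expand each $g\in\mathcal G^*$ as
$$g=\sum_Kg_K,\qquad g_K=\langle c_Q,\pi_K\rangle\text{ on each cell }Q,\qquad |c_Q|\le C_0K^{-b}.\tag{1}$$
Let $\mathcal G_\infty$ be the set of all sums (1). For real $u\ge1$, put $g_{\le u}=\sum_{K\le u}g_K$, so that $\|g-g_{\le u}\|_\infty\lesssim u^{-b}$. The class $\mathcal G_N$ of sums (1) restricted to $K\le N$ is convex, symmetric, and compact. The same notation applies to $f\in\mathcal F^*$, with coefficient bound $C_0J^{-a}$.

Discretizing the coefficients shows that, for $\delta\ge1/n$, the supremum-norm entropies of $\mathcal G_\infty$, $\mathcal G_N$, and $\{f_{\le N}:f\in\mathcal F^*\}$ are respectively
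$$\lessapprox\delta^{-1/b},\qquad\lessapprox\min(\delta^{-1/b},N),\qquad\lessapprox\min(\delta^{-1/a},N).\tag{2}$$

**Rademacher complexity.** For a class $\mathcal A$, let $\|\mathcal A\|=\sup_{h\in\mathcal A}\|h\|_\infty$ and $\mathfrak R(\mathcal A)=\mathbb E\sup_{h\in\mathcal A}|n^{-1}\sum_i\sigma_ih(Y_i,X_i,Z_i)|$, where the $\sigma_i$ are independent uniform signs.

## C PROOF SKETCH AND COMPONENT BOUNDS

Moments at levels up to $N$ are estimated uniformly. Finer moments need only be tested, which requires fewer observations than estimating them.

For the mean, the fine part of $f_0$ need not be recovered either. It suffices to reproduce its effect on the coarse critics. The correction $\widehat Ag/\varepsilon$ does so by amplifying a noisy estimate of the conditional expectation of $g(Z)$ given $X$. Amplification relies on linearity of the score, and the lower bounds show that it has no counterpart for the other two scores.

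The upper bounds below are uniform over the relevant model.

**Lemma C.1 (Screening).** *Let $f^\circ$ be a nearest point to $f_0$ in $\mathcal N_{\delta_0}$. With high probability, $f^\circ\in\widehat{\mathcal C}$ and*
$$\max_{f\in\widehat{\mathcal C}}\sup_{g\in\mathcal G^*}|P\{\vartheta_f(g-g_{\le N})\}|\lessapprox N^{-a-b}+n^{-(1+\rho)b}.$$

**Proposition C.2.** *For $s\in\{e,q\}$, $\mathbb E\mathcal L(\widehat f_1)\lessapprox n^{-\Theta_s(\rho)}$. The same holds for $s=m$ when $a\ge1/2$.*

**Proposition C.3.** *For $s=m$ and $a<1/2$, $\mathbb E\mathcal L(\widehat f_2)\lessapprox n^{-\min\{\Theta_m(\rho),\,2a/(1+2a)\}}$.*

**Proposition C.4.** *For $s=m$ and $a<1/2$, $\mathbb E\mathcal L(\widehat f_3)\lessapprox n^{-\min\{b,\,a(1+b)\}}$.*

**Proposition C.5.** *For every score and every $(\zeta,d,p)$, $\mathfrak M_n(\mathcal P_s^D)\gtrsim n^{-\Theta_s(1)}$ and $\mathfrak M_n(\mathcal P_s)\gtrsim n^{-\Theta_s(1/2)}$.*

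## D PROOFS

For $s\ne q$, clipping $Y$ changes $M(f)$ by $O(n^{-2})$ in supremum norm, uniformly over all $f$. In D.1–D.3 we may therefore work with the clipped outcome. Put $\iota=2$ for $s\ne q$ and $\iota=1$ for $s=q$. For $f,f'\in\mathcal F^*$, the Lipschitz property of the score or the density bound gives
$$|\vartheta_f|\lessapprox1,\qquad \|M(f)-M(f')\|_\infty\lesssim\|f-f'\|_\infty,\qquad \mathbb E\{(\vartheta_f-\vartheta_{f'})^2\mid Z\}\lesssim\|f-f'\|_\infty^\iota.\tag{3}$$

### D.1 Proof of Lemma C.1

There are $O(\log n)$ levels, so we may treat each separately, with failure probability $O(n^{-4})$. Fix $K$ and define
$$H=\delta_K^{-1/a},\quad \bar\xi_Q(f)=\mathbb E(\vartheta_f\pi_K\mid Z\in Q),\quad S(f)=\sum_Qk_Q|\bar\xi_Q(f)|^2,\quad V_K(f)=\sum_QP_Z(Q)|\bar\xi_Q(f)|.$$
Given the cell labels, the observations are independent and $T_K(f)$ has mean $S(f)$.

With high probability, $\sum_Qk_Q\lessapprox m_K$. This is trivial when $m_K=n$. Otherwise, $\sum_Qk_Q$ is at most the number of observations that land in a previously occupied cell, which is stochastically dominated by $\mathrm{Bin}(n,\min\{1,Dn/K\})$.

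*Step 1: concentration of $T_K$.* We claim that $H\lesssim m_K\delta_K^2$ and that, with high probability,
$$|T_K(f)-S(f)|\le S(f)/2+C(\log n)^Cm_K\delta_K^2\qquad\text{for all }f\in\mathcal N_{\delta_K}.\tag{4}$$
Condition on the labels.

Suppose that $K\le n$. Let $e_1$ stack the vectors $k_Q^{-1/2}\sum_l(\xi_{i_l}-\bar\xi_Q)$, and define $e_2$ likewise from the indices $j_l$. By Hoeffding's lemma, these are independent centered sub-Gaussian vectors with constant $\lessapprox1$ and dimension $O(K)$. With $u=(k_Q^{1/2}\bar\xi_Q)_Q$,
$$T_K-S=\langle u,e_1+e_2\rangle+\langle e_1,e_2\rangle,\qquad |u|^2=S.$$
Take a union bound over $\mathcal N_{\delta_K}$. The first term is $\lessapprox\sqrt{SH}$. A net of the unit sphere gives $|e_1|\lessapprox\sqrt{K+H}$, and conditioning on $e_1$ gives $|\langle e_1,e_2\rangle|\lessapprox|e_1|\sqrt H$. Since $K>N$, we have $H\le K$. Also $\sqrt{KH}=n\delta_K^2$. This proves the claim for $K\le n$.

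Suppose that $K>n$. Apply Lemma E.2 to the independent pairs, using (3). It gives
$$|T_K-S|\lessapprox m_K^{1/2}+(m_K\delta_K^{\iota-1/a})^{1/2}+H.$$
By the definition of $\rho_s$, both $m_K\delta_K^4\ge1$ and $m_K\delta_K^{4-\iota+1/a}\ge1$. Hence each of the three terms is at most $m_K\delta_K^2$.

*Step 2: from $S$ to $V_K$.* With high probability, every cell with $nP_Z(Q)\ge C\log n$ has $k_Q\ge nP_Z(Q)/8$. By Cauchy–Schwarz, these cells contribute at most $(8S/n)^{1/2}$ to $V_K$.

For every other cell, $\{nP_Z(Q)\}^2\lessapprox\mathbb P(n_Q\ge2)$. The indicators $\mathbf 1\{n_Q\ge2\}$ are negatively associated, so their nonnegative weighted sums satisfy the Chernoff lower-tail bound (Dubhashi & Ranjan, 1998). Summing over these cells and taking a union bound over the net gives
$$\sum_Q\{nP_Z(Q)\}^2|\bar\xi_Q|^2\lessapprox S+H.$$
Another application of Cauchy–Schwarz yields
$$V_K(f)^2\lessapprox\{S(f)+H\}\max(1/n,K/n^2)\qquad\text{for all }f\in\mathcal N_{\delta_K}.\tag{5}$$

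*Step 3: conclusion.* Since $\delta_0\le N^{-a}\le\delta_K$, (3) gives $S(f^{\circ(K)})\lessapprox m_K\delta_K^2$. By (4), $f^\circ$ passes every test.

Conversely, let $f\in\widehat{\mathcal C}$. Apply (4) and (5) to $f^{(K)}$, and use $|V_K(f)-V_K(f^{(K)})|\lesssim\delta_K$. This gives
$$V_K(f)^2\lessapprox m_K\delta_K^2\max(1/n,K/n^2).$$
If $K\le n$, or if the model is $\mathcal P_s^D$, it follows that $V_K\lessapprox(K/n^2)^{a/(1+4a)}$, because $\rho_s\ge2a/(1+4a)$. A power of $K$ is maximized at an endpoint of $[N,n^2]$, so $K^{-b}V_K\lessapprox N^{-a-b}+n^{-2b}$.

In the remaining case, $V_K\lessapprox\min\{1,(K/n^{1+\rho})^{1/2}\}$. Since $b\le1/2$, this gives $K^{-b}V_K\lessapprox n^{-(1+\rho)b}$.

Finally, by (1), the quantity in the lemma is $\lessapprox\sum_{N<K\le n^2}K^{-b}V_K(f)+n^{-2b}$. □

### D.2 Proof of Proposition C.2

Lemma E.1(b) and (2) give
$$\mathfrak R(\mathcal G_N)\lessapprox N^{1/2-b}n^{-1/2}=N^{-a-b},\qquad\text{where }N^{-a-b}=n^{-(a+b)/(1+2a)}\ge n^{-1/2}.$$
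Let $\mathcal A=\{\vartheta_f:f\in\mathcal N_{\delta_0}\}$. For $s\ne q$, contraction and Lemma E.1(b) give $\mathfrak R(\mathcal A)\lessapprox n^{-\min(a,1/2)}$. For $s=q$, Lemma E.2 applied to $\sigma_i\vartheta_f(X_i,Y_i)$ gives $\mathfrak R(\mathcal A)\lessapprox n^{-1/2}+n^{-a/(1+a)}$.

Let $\Delta$ be the supremum of $|(P_n-P)(\vartheta_fg)|$ over $\mathcal N_{\delta_0}\times\mathcal G_N$. By Lemma E.1(a), $\mathbb E\Delta\lessapprox n^{-\Theta_s(\rho)}$ in each stated case. On the event of Lemma C.1, comparison with $f^\circ$ yields
$$\sup_{g\in\mathcal G_N}|P(\vartheta_{\widehat f_1}g)|\le2\Delta+C\delta_0.$$
Lemma C.1 bounds the remaining levels. Off that event, $\mathcal L(\widehat f_1)\lesssim1$. □

### D.3 Proof of Proposition C.3

*Features.* Put $\bar J=\min(J,n)$ and $\omega_J=J^{1-2a}/\bar J$. By Chernoff's bound, with high probability every cell $R$ of every level $J\le J_*$ satisfies
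$$P_X(R)+P_n^{(2)}(X\in R)\lesssim P_n^{(1)}(X\in R)+(\log n)/n\lessapprox\widehat p(R)J/\bar J.\tag{6}$$
The bound on $P_X(R)$ concerns only the first sample, and it implies
$$|\phi_J|^2\le\bar J\omega_J,\qquad \|P\phi_J\phi_J^\top\|_{\rm op}\lessapprox\omega_J.\tag{7}$$
Since $\sum_R\widehat p(R)=2$, each component of a function $f\in\mathcal F^*$ has the form $f_J=\langle v_J,\phi_J\rangle$ with $|v_J|\lesssim1$. We always have $\|\widehat f_2\|_\infty\lesssim n^2$, so events of probability $O(n^{-3})$ may be discarded.

Let $A_Jg=\langle\phi_J,P(\phi_Jg)\rangle$ and $A=\sum_{N<J\le J_*}A_J$. Put $\omega_*=N^{-2a}+n^b\varepsilon^2$. The choice of $\varepsilon$ gives
$$N^{-2a}\le\varepsilon,\qquad N^{-a-b}\le\min(\varepsilon,n^{-b}),\qquad J_*^{-a}\le\varepsilon.$$
Also $N\ge\sqrt n$. Consequently, for $N<J\le J_*$,
$$\omega_J\le\omega_*,\qquad \omega_*N^{-a-b}\lesssim\varepsilon^2,\qquad N^{-b}\omega_*^{1/2}\lesssim\varepsilon,\qquad \omega_J\bar J^{1/2-b}n^{-1/2}\lesssim\varepsilon^2.\tag{8}$$
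The first and last inequalities need only be checked at $J=N,n,J_*$, because their left sides are powers of $J$ between these points. By (6), $A_J$ and $\widehat A$ have norms $\lessapprox\omega_J$ and $\lessapprox\omega_*$ as operators between supremum-norm spaces.

*Uniform approximation of the criterion.* Let $\mathcal J$ be $\widehat{\mathcal J}$ with $(P_n,\widehat A)$ replaced by $(P,A)$. We bound three deviations using Lemma E.1, (2), and (8). Each expectation is conditional on the earlier samples.

First, $P\{g'(\widehat A-A)g\}=(P_n^{(2)}-P)(g\,Ag')$. The class $A_J\mathcal G_\infty$ is a Lipschitz image of $\mathcal G_\infty$ and lies in a space of dimension $O(J)$. Hence
$$\mathbb E\sup_{g\in\mathcal G_N,\,g'\in\mathcal G_\infty}|P\{g'(\widehat A-A)g\}|\lessapprox\omega_*N^{-a-b}+\sum_J\omega_J\bar J^{1/2-b}n^{-1/2}\lessapprox\varepsilon^2.\tag{9}$$
Second, $\widehat A\mathcal G_N$ is a Lipschitz image of $\mathcal G_N$, so
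$$\mathbb E\sup_{g,g'\in\mathcal G_N}|(P_n-P)(g'\widehat Ag)|\lessapprox\omega_*N^{-a-b}\lesssim\varepsilon^2.$$
Third,
$$\mathbb E\sup_{f\in\mathcal F^*,\,g'\in\mathcal G_N}|(P_n-P)\{(Y-f_{\le N})g'\}|\lessapprox N^{-2a}+N^{-a-b}\lesssim\varepsilon.$$
Together these give $\mathbb E\sup|\widehat{\mathcal J}-\mathcal J|\lessapprox\varepsilon$.

*A good pair.* Write $h=f^\circ_{\le J_*}-f^\circ_{\le N}=\langle v,\phi\rangle$, where $|v|\lessapprox1$. Put $\mathcal E(g)=P(g\,Ag)=|P(\phi g)|^2$, and let $\bar g$ maximize $2P(hg)-\mathcal E(g)/\varepsilon$ over $\mathcal G_N$.

We have $P(h\bar g)\le|v|\,\mathcal E(\bar g)^{1/2}$. Comparison with $g=0$ therefore gives $\mathcal E(\bar g)^{1/2}\le2\varepsilon|v|$. By first-order optimality on the convex set $\mathcal G_N$, every $g'\in\mathcal G_N$ satisfies
$$P\{(h-A\bar g/\varepsilon)g'\}\le P\{(h-A\bar g/\varepsilon)\bar g\}\le P(h\bar g)\le2\varepsilon|v|^2.$$
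The class $\mathcal G_N$ is symmetric, $\|f^\circ-f^\circ_{\le J_*}\|_\infty\lesssim\varepsilon$, and $\|M(f^\circ)\|_\infty\lesssim1/n$. Thus $\mathcal J(f^\circ,\bar g)\lessapprox\varepsilon$. Since $f^\circ\in\widehat{\mathcal C}$, the selected pair satisfies $\mathbb E\mathcal J(f,g)\lessapprox\varepsilon$.

*The risk.* By (9), it suffices to bound the risk of $\widetilde f=f_{\le N}+Ag/\varepsilon$. Fix $g'\in\mathcal G^*$. The moment of $\widetilde f$ against $g'_{\le N}$ is at most $\mathcal J(f,g)$. The moment of $f$ against $g'-g'_{\le N}$ is $\lessapprox\varepsilon$ by Lemma C.1. Replacing $f$ by $\widetilde f$ changes the latter moment by at most
$$CN^{-b}\big\{N^{-a}+\|Ag\|_{L^2(P_X)}/\varepsilon\big\}.$$
By (7), $\|Ag\|_{L^2(P_X)}^2\lessapprox\omega_*\mathcal E(g)\le\omega_*\varepsilon\,\mathcal J(f,g)$. Jensen's inequality and (8) show that the expectation of the last display is $\lessapprox\varepsilon$. □

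### D.4 Proof of Proposition C.4

Condition on a pilot sample for which (7) and its analogue for $Z$ hold. The analogue is $|\psi_K|^2\le K^{1-b}$ and $\|P\psi_K\psi_K^\top\|_{\rm op}\lessapprox K^{-b}$. The complementary event contributes $O(n^{-2})$ to the risk.

Embed $\phi$ and $\psi$ in the direct sum of their spaces. Write $\|\cdot\|_u$ for the Schatten $u$-norm, and take the conjugate exponents $r=1/(1-b)$ and $r'=1/b$.

*Step 1: quadratic forms.* For $\Sigma\succeq0$ and $u\ge1$, Jensen's inequality in an eigenbasis gives $(x^\top\Sigma x)^u\le|x|^{2u-2}x^\top\Sigma^ux$. Apply this to each of the $O(\log n)$ feature blocks:
$$\|\phi^\top\Sigma\phi\|_{L^u(P)}\lessapprox\|\Sigma\|_u\max_{J\le J_*}J^{1-2a}\bar J^{-1/u},\qquad \|\psi^\top\Sigma\psi\|_{L^u(P)}\lessapprox\|\Sigma\|_u\max_{K\le n}K^{1-b-1/u}.$$
The first maximum is at most $1+n^{1+b-1/u}\varepsilon^2$. Since $\varepsilon\ge n^{-b}$, it is $\lesssim n^{2b}\varepsilon^2$ for $u=r$ and $\lesssim n\varepsilon^2$ for $u=r'$. The second maximum is at most $1$ for $u=r$ and $n^{1-2b}$ for $u=r'$.

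Let $G=\phi\psi^\top-\psi\phi^\top$. Then
$$G\Sigma G^\top\preceq2(\psi^\top\Sigma\psi)\phi\phi^\top+2(\phi^\top\Sigma\phi)\psi\psi^\top.$$
Pair this with any $\Sigma'\succeq0$ satisfying $\|\Sigma'\|_{r'}\le1$, and apply Hölder's inequality. Both terms are $\lessapprox n\varepsilon^2\|\Sigma\|_r$.

Write $f_{0,\le J_*}=\langle v^*,\phi\rangle$ with $|v^*|\lessapprox1$, and put $U=Y-f_{0,\le J_*}(X)$. Since $\mathbb E(U^2\mid Z)\lesssim1$, the same duality gives $\|P(U^2\psi\psi^\top)\|_r\lessapprox n^{1-2b}\le n\varepsilon^2$. For large $C_2$, therefore,
$$\|P(G\Sigma G^\top)\|_r\le\Gamma\|\Sigma\|_r,\qquad\|P(U^2\psi\psi^\top)\|_r\le\Gamma.\tag{10}$$
The IV restriction also gives $|P(U\psi)|\lessapprox J_*^{-a}\le\varepsilon$.

*Step 2: stability.* Put $\bar G=PG$. Taking $\Sigma$ of rank one in (10) gives $\|\bar G\|_{\rm op}^2\le\Gamma$. Because $\bar G$ is skew-symmetric,
$$\|(I+\eta\bar G)^t\|_{\rm op}^2\le(1+\eta^2\Gamma)^n\le2\qquad(t\le n).$$
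The error $e_t=(v_t-v^*,w_t)$ satisfies
$$e_{t+1}=e_t+\eta(G_te_t+U_t\psi_t)=(I+\eta\bar G)e_t+\eta P(U\psi)+\eta\,\Xi_t,$$
where the $\Xi_t$ are martingale differences. Since $n\eta\le1/\varepsilon$, we have $|\mathbb Ee_t|\lessapprox1$.

Let $\Sigma_t=\mathbb Ee_te_t^\top$. Observation $t$ is independent of $e_t$, so (10) gives $\|\mathbb E\,\Xi_t\Xi_t^\top\|_r\le2\Gamma(\|\Sigma_t\|_r+1)$. Unrolling the recursion and using orthogonality of martingale differences,
$$\|\Sigma_t\|_r\le|\mathbb Ee_t|^2+4n\eta^2\Gamma\Big(1+\max_{j<t}\|\Sigma_j\|_r\Big).$$
As $4n\eta^2\Gamma=1/4$, it follows that $\max_{t\le n}\|\Sigma_t\|_r\lessapprox1$.

*Step 3: the residual.* Sum the recursion for $w_t$. With $\Xi_t^w$ denoting the second block of $\Xi_t$,
$$\Delta:=P\{\psi(Y-\bar f)\}=\frac{w_n}{n\eta}-\frac1n\sum_{t<n}\Xi_t^w,\qquad\text{so}\qquad\|\mathbb E\Delta\Delta^\top\|_r\lessapprox\Gamma/n\lessapprox\varepsilon^2.$$
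The block $\Delta_K$ has dimension $O(K)$. Hölder's inequality for traces gives $\mathbb E|\Delta_K|^2\lessapprox K^b\varepsilon^2$. Each $g_K$ in (1) equals $\langle\gamma_K,\psi_K\rangle$ with $|\gamma_K|\lesssim K^{-b/2}$. Hence the levels $K\le n$ contribute $\lessapprox\varepsilon$ to $\mathbb E\mathcal L(\bar f)$.

Steps 1 and 2 also give $\mathbb EP\bar f^2\lessapprox n^{2b}\varepsilon^2$. The levels above $n$ therefore contribute $\lesssim n^{-b}\,\mathbb EP|Y-\bar f|\lessapprox\varepsilon$. Finally, clipping costs at most $C\,\mathbb EP\bar f^2/n\lessapprox\varepsilon$. □

### D.5 Proof of Proposition C.5

Fix an estimator $\widehat f$ with a nonrandom bound. Below, $c$ denotes a sufficiently small constant. We use five preliminary facts.

*Bumps.* There are points $x_1,\dots,x_J$ at which any values of modulus at most $cJ^{-a}$ extend to an element of $\mathcal F^*$. Next, let $Q_1,\dots,Q_K$ be non-overlapping cubes of equal volume $\asymp1/K$. Suppose that the density of $Z$ and the conditional law of $(X,Y)$ are constant on each cube. A critic made of one signed bump per cube gives, for every $f$,
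$$\mathcal L(f)\gtrsim K^{-\zeta/p}\sum_k|P\{\vartheta_f\mathbf 1_{Q_k}(Z)\}|.\tag{11}$$

*Reference noise.* Let $U$ have a scaled and translated $\cos^2$ density such that $\mu(t)=\mathbb E\varrho_s(U-t)$ vanishes at zero. Choose the scale so that the density is at most $M_0$ if $s=q$, and $|U|\le K_Y/4$ otherwise. Then $\mu$ is nonincreasing and Lipschitz, and $|\mu(t)|\gtrsim\min(|t|,1)$. The squared Hellinger distance between the laws of $U$ and $U+t$ is $O(t^2)$. For $s\ne q$, every construction below has $|Y|\le K_Y/2$, which implies the tail condition.

*Identification.* In each construction, $X$ has finite support and $Z$ has a density. Take a set of instrument values of probability $\varsigma$ and split it into one part of positive probability per atom $x_j$. On part $j$, reset $X=x_j$ and $Y=f_0(x_j)+U$. The modified law identifies $f_0$ and has the same $P_Z$. Since $\widehat f$ is bounded, its risk converges to the unmodified risk as $\varsigma\downarrow0$. We may therefore ignore uniqueness.

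*Assouad's lemma* (Tsybakov, 2009). Suppose that sample laws are indexed by $\sigma\in\{\pm1\}^J$ and that neighboring laws are within total variation $1/2$. Then, for some $\sigma$,
$$\mathbb E\,J^{-1}\sum_j\min\{|\widehat f(x_j)-\sigma_j\delta|,\delta\}\ge\delta/4.$$

*Poissonization.* A Poisson process with intensity $WP$ and $W\ge3n/2$ has at least $n$ points with probability tending to one. A random selection of $n$ of them is an i.i.d. sample from $P$, on which $\widehat f$ can be run.

Unless stated otherwise, $Z$ is uniform.

**(i) The exponent $(a+b)/(1+2a)$.** Take a level $K\asymp N$ if $\zeta/p<1/2$, and $K=1$ otherwise. On cell $k$, let $X=x_k$ and $Y=\sigma_k\delta+U$, where $\delta=c\sqrt{K/n}\lesssim cK^{-a}$. Neighboring sample laws have squared Hellinger distance $O(n\delta^2/K)=O(c^2)$. By (11) and Assouad's lemma, the worst-case risk is $\gtrsim K^{-b}\delta\asymp n^{-(a+b)/(1+2a)}$.

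**(ii) The exponents $2b$ and $3b/2$.** These matter only when $b=\zeta/p<1/2$. Fix a small constant $t>0$. Let $\nu_\pm$ be the law of $(x_1,U\pm t)$, and let $\nu_0$ be the law of $(x_2,U)$. Under hypothesis $\pm$, define a random law of $(X,Y)$ by
$$\nu'=\nu_\pm\ \text{ with probability }1/3,\qquad \nu'=(\nu_\mp+\nu_0)/2\ \text{ with probability }2/3.$$
Both values satisfy the moment restriction if $f_0(x_1)=\pm t$ and $\mu\{f_0(x_2)\}=-\mu(\pm2t)$. The latter equation has a solution of size $O(t)$. Under both hypotheses, $\mathbb E\nu'=\nu:=(\nu_++\nu_-+\nu_0)/3$ and $\nu'\le3\nu$.

For $\mathcal P_s^D$, take a level $K\asymp n^2$ with $K\ge2n^2$. Give each cell an independent copy of $\nu'$. With probability at least $3/4$, no cell is sampled twice, and on that event the two mixture laws agree. Their total variation distance is thus at most $1/4$.

For $\mathcal P_s$, let $\lambda=cn^{-1/2}$ and take a level $K$ with $n\le K\lambda\lesssim n$. Independently, give each cell weight $1$ and law $\nu$ with probability $\lambda$. Otherwise give it weight $\lambda$ and a copy of $\nu'$. Let $Z$ be uniform within cells, with cell probabilities proportional to the weights. The total weight is $W=\{2+o_P(1)\}K\lambda$. By Lemma E.3, the two Poissonized mixtures have squared Hellinger distance $O(K\lambda^3)=O(c^2)$. Their total variation distance is again at most $1/4$.

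In either construction, the cells with law $\nu_\pm$ carry mass at least $1/7$ with probability tending to one. By (11), a wrong sign of $\widehat f(x_1)$ then costs $\gtrsim K^{-b}$. Under one of the hypotheses, the sign is wrong with probability at least $3/8$. This gives $n^{-2b}$ over $\mathcal P_s^D$ and $n^{-3b/2}$ over $\mathcal P_s$.

**(iii) The exponents $\kappa_e$ and $\kappa_q$.** Let $X$ be uniform on $x_1,\dots,x_J$ and independent of $Z$. Set $f_0(x_j)=\sigma_j\delta$ with $\delta=cJ^{-a}$. Split the instrument cube into halves $A_+$ and $A_-$. Given $X$ and $Z\in A_\pm$, the error $Y-f_0(X)$ has a fixed law $\gamma_\pm$.

Put $\mu_\pm(t)=\int\varrho_s(u-t)\,d\gamma_\pm(u)$, and let $B$ be a large nonrandom bound on $\|\widehat f\|_\infty+B_0$. We choose $\gamma_\pm$ so that $\mu_\pm(0)=0$ and so that, on $[-B,B]$, the difference $\mu_+-\mu_-$ has constant sign and modulus $\gtrsim\min(|t|,\delta)$. Then (11), with one cube in each half, gives
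$$\mathcal L(\widehat f)\gtrsim J^{-1}\sum_j\min\{|\widehat f(x_j)-\sigma_j\delta|,\delta\}.$$

For expectiles, let $\gamma_+$ be the point mass at zero. Let $\gamma_-$ be the law of a variable $V$ that is uniform on $\{(1-\tau)\delta,-\tau\delta\}$. Then $\mathbb E\varrho_e(V)=0$, and
$$\mu_+(t)-\mu_-(t)=(2\tau-1)\,\mathbb E(|V|+|t|-|V-t|)=2(2\tau-1)\,\mathbb E\big[\min(|V|,|t|)\mathbf 1\{Vt>0\}\big],$$
as required. With $J=2n$, neighboring sample laws are within total variation $n/J=1/2$. Assouad's lemma gives $n^{-a}$.

For quantiles, let $\gamma_+$ have density $M_0/2$ on three disjoint intervals. One is $[-\tau/M_0,(1-\tau)/M_0]$. The others are centered at $-B$ and $B$, with masses $\tau/2$ and $(1-\tau)/2$. Its distribution function $F$ satisfies $F(0)=\tau$. Let $\gamma_-$ have distribution function $F+\varphi$, where
$$\varphi(t)=\tfrac12M_0\min\{|t|,\ \delta,\ (B+\delta-|t|)_+\}.$$
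For small $\delta$, both densities take values in $[0,M_0]$ and are step functions with a bounded number of jumps. Also $\mu_+-\mu_-=\varphi$. A shift by $2\delta$ changes either law by $O(\delta)$ in total variation, uniformly in $B$. Neighboring sample laws are therefore within $O(n\delta/J)$, which is at most $1/2$ for $J=\lceil n^{1/(1+a)}\rceil$. Assouad's lemma gives $n^{-a/(1+a)}$.

**(iv) The exponent $\kappa_m$ when $\zeta/p\le1/2$.** Take three non-overlapping cubes of side $1/3$. Call two of them $A_+$ and $A_-$, and divide the third into $K\asymp n$ congruent cubes $Q_k$, with $K\ge2n$. Put $L=\lceil K^{1+b}\rceil$, $J=K+2L$, and $\delta=cJ^{-a}$.

A uniformly random bijection assigns roles to the atoms $x_1,\dots,x_J$. There are $K$ heavy atoms $h_1,\dots,h_K$, together with $L$ light atoms of each sign. Let $\mathsf H,\mathsf L_+,\mathsf L_-$ be the uniform laws on these three groups. Specify the conditional laws as follows.

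- On $A_\pm$, let $X\sim(\mathsf H+\mathsf L_\pm)/2$ and $Y=\pm\delta$.
- On $Q_k$, let $X=h_k$ and $Y=0$.
- Elsewhere, let $X\sim\mathsf H$ and $Y=0$.

The moment restriction holds with $f_0=0$ on heavy atoms and $f_0=\pm2\delta$ on light atoms of sign $\pm$. Two applications of (11) give
$$\mathcal L(f)\gtrsim|4\delta-(\mathsf L_+-\mathsf L_-)f|+K^{-b}\,\mathsf H|f|.\tag{12}$$

Let $p_j^h,p_j^+,p_j^-$ be the posterior probabilities that $x_j$ belongs to each group. We claim that $|p_j^+-p_j^-|\le4p_j^h$.

Suppose that $x_j$ is unobserved, and condition also on the roles of the observed atoms. The remaining roles are uniformly assigned. The numbers of remaining light roles of the two signs differ by at most $n$, and at least $n$ heavy roles remain. This proves the claim for such $x_j$.

Suppose that $x_j$ is observed, and consider an assignment of positive likelihood in which it is light. Exchange its role with that of an unobserved heavy atom. This can be done in at least $K/2$ ways, and each exchange multiplies the likelihood by at least $L/K$. Each resulting assignment arises from at most $2L$ original assignments. Hence $(K/2)(L/K)(p_j^++p_j^-)\le2Lp_j^h$, which proves the claim.

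It follows that
$$|\mathbb E(\mathsf L_+-\mathsf L_-)\widehat f|\le(4K/L)\,\mathbb E\,\mathsf H|\widehat f|\le4K^{-b}\,\mathbb E\,\mathsf H|\widehat f|.$$
By (12), the Bayes risk is $\gtrsim\delta\asymp n^{-a(1+b)}$.

**(v) The exponent $\kappa_m=3a/2$ when $\zeta/p>1/2$.** Let $A_\pm$ be the halves of the instrument cube, and let $\nu$ be the uniform law on the cube. Put $\lambda=cn^{-1/2}$, $J=\lceil n/\lambda\rceil$, and $\delta=cJ^{-a}$.

Independently, each atom $x_j$ is heavy with probability $\lambda$. Otherwise it joins group 1 or group 2 with equal probability and receives a uniform sign $\sigma_j$. For a nonempty $I\subset\{1,2\}$, give $x_j$ the following intensity for $Z$:

- $\nu$, if it is heavy;
- $\lambda\,\mathrm{Unif}(A_{\sigma_j})$, if its group belongs to $I$;
- $\lambda\nu$, otherwise.

Normalize by the total intensity $W=\{2+o_P(1)\}n$, and set $Y=\pm\delta$ on $A_\pm$.

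With probability tending to one, $Z$ has density at most $2$, and the groups in $I$ carry at least a fifth of the mass of each half. The restriction then holds for an $f_0$ that depends only on $\sigma_j$ on those groups, vanishes at the other atoms, and has values of modulus at most $5\delta$.

Let $\Lambda_i=(\lambda/2n)\sum_{j\in\text{group }i}\sigma_j\widehat f(x_j)$. By (11),
$$\mathcal L(\widehat f)\gtrsim\Big|\delta-\frac{2n}W\sum_{i\in I}\Lambda_i\Big|.$$
Write $\mathbb P_I$ for the joint law of the prior and the Poissonized data, and put $E_I=\{|\sum_{i\in I}\Lambda_i-\delta|\le\delta/4\}$. Suppose that the worst-case risk were a sufficiently small multiple of $\delta$. Markov's inequality would give $\mathbb P_I(E_I)\ge0.9$ for each $I$ and all large $n$.

Now reveal the members of group 1 and their signs, together with the data. This information determines $E_{\{1\}}$, up to independent randomization. For each atom, its laws under $\mathbb P_{\{1\}}$ and $\mathbb P_{\{1,2\}}$ agree on the event that the atom is in group 1. On the complement, they are the two measures of Lemma E.3 with $w=(1-\lambda)/2$. The total squared Hellinger distance is therefore $O(J\lambda^3)=O(c^2)$.

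For small $c$, this gives $\mathbb P_{\{1,2\}}(E_{\{1\}})\ge0.8$, and the same holds for $E_{\{2\}}$. The three events then have a common point. But $E_{\{1\}}\cap E_{\{2\}}$ forces $\Lambda_1+\Lambda_2\ge3\delta/2$, which contradicts $E_{\{1,2\}}$. Hence the worst-case risk is $\gtrsim\delta\asymp n^{-3a/2}$.

All constructions except the second one in (ii) lie in $\mathcal P_s^D\subset\mathcal P_s$. This proves the proposition. □

### D.6 Proofs of Theorem 4.1 and Corollary 4.2

The lower bounds are Proposition C.5. Proposition C.2 gives the upper bounds unless $s=m$ and $a<1/2$. In that case, the first two entries of $\Theta_m$ are at least $b$, so $\min\{b,a(1+b)\}=\min\{b,\Theta_m(\rho)\}$. The better of Propositions C.3 and C.4 therefore gives the exponent
$$\min\big[\Theta_m(\rho),\ \max\{b,2a/(1+2a)\}\big].$$
If the cap is strictly smaller than $\Theta_m(\rho)$, then
$$b<1/2,\qquad a<b,\qquad a(1+b)>b,\qquad(1+b)(1+2a)>2.$$
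The first three inequalities say that $\zeta<p/2$ and $p<d<p+\zeta$. The second and fourth imply $b>1/4$. So the triple is exceptional. The loss in the exponent is at most
$$\frac{\min\{a(1-2b),\,b-a\}}{1+2a}\le\frac{a(1-2a)}{(1+2a)^2}\le\frac1{16}.$$

It remains to compare $\Theta_s(\rho_s)$ with $\Theta_s(1/2)$. If $b\ge1/3$, then
$$\frac{a+b}{1+2a}=b+\frac{a(1-2b)}{1+2a}\le b\Big(1+\frac a{1+2a}\Big)\le(1+\rho_s)b.$$
If $b<1/3$ and $p\le d$, then $a\le b$ and $a\le\rho_s$, so
$$\kappa_s\le a(1+b)\le b(1+a)\le(1+\rho_s)b.$$
In both cases the second entry of $\Theta_s$ is redundant, and the exponents coincide.

For the corollary, $\Theta_s(1/2)=1/2$ exactly when $b=1/2$ and $\kappa_s\ge1/2$. Such triples are not exceptional and satisfy $\zeta\ge p/3$. □

## E AUXILIARY RESULTS

**Lemma E.1.** *(a) For bounded classes $\mathcal A$ and $\mathcal B$,*
$$\mathbb E\sup_{u\in\mathcal A,\,v\in\mathcal B}|(P_n-P)(uv)|\lesssim\|\mathcal A\|\,\mathfrak R(\mathcal B)+\|\mathcal B\|\,\mathfrak R(\mathcal A).$$
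*(b) Let $0<\beta\le1/2$ and $1\le L\le\infty$. Suppose that $\|\mathcal A\|\lesssim\omega$ and that the supremum-norm entropy of $\mathcal A$ at radius $\omega\delta$ is $\lessapprox\min(\delta^{-1/\beta},L)$ for $1/n\le\delta\le1$. Then*
$$\mathfrak R(\mathcal A)\lessapprox\omega\min(L,n)^{1/2-\beta}n^{-1/2}.$$

*Proof.* For (a), rescale both classes to have bound one and write $4uv=(u+v)^2-(u-v)^2$. Then apply symmetrization and contraction (Ledoux & Talagrand, 1991).

For (b), $\delta\min(\delta^{-1/\beta},L)^{1/2}\le L^{1/2-\beta}$ for $\delta\le1$. If $L\le n$, sum this over dyadic $\delta\ge1/n$ in Dudley's bound. If $L>n$, truncate Dudley's bound at $\delta=n^{-\beta}$. □

**Lemma E.2.** *Let $h_1,\dots,h_k$ be independent processes indexed by $\mathcal F^*$, with $|h_i|\lessapprox1$ and $\mathbb E\{h_i(f)-h_i(f')\}^2\lessapprox\|f-f'\|_\infty^\iota$. For $1/n\le\delta\le1$, with probability $1-O(n^{-4})$,*
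$$\max_{f\in\mathcal N_\delta}\Big|\sum_i\{h_i(f)-\mathbb Eh_i(f)\}\Big|\lessapprox k^{1/2}+(k\delta^{\iota-1/a})^{1/2}+\delta^{-1/a}.$$

*Proof.* For $u=2^j\delta\le1$, link each point of $\mathcal N_u$ to a nearest point of $\mathcal N_{2u}$. Bernstein's inequality and a union bound control all centered increments at this scale by $\lessapprox(ku^{\iota-1/a})^{1/2}+u^{-1/a}$. Each term is monotone in $u$, and there are $O(\log n)$ scales. The coarsest net has $O(1)$ points and contributes $\lessapprox k^{1/2}$. □

**Lemma E.3 (Masking).** *Let $\Pi(\cdot)$ denote the law of a Poisson process with the given intensity. Let $\nu'$ be a random probability measure with $\mathbb E\nu'=\nu$ and $\nu'\le3\nu$. For $0<\lambda\le1$ and $0\le w\le1$, the measures*
$$\lambda\Pi(\nu)+w\,\Pi(\lambda\nu)\qquad\text{and}\qquad\lambda\Pi(\nu)+w\,\mathbb E\,\Pi(\lambda\nu')$$
*have squared Hellinger distance $O(\lambda^3)$.*

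*Proof.* On a configuration $(y_1,\dots,y_k)$, the density of $\Pi(\lambda\nu')$ with respect to $\Pi(\nu)$ is $e^{1-\lambda}\lambda^k\prod_i(d\nu'/d\nu)(y_i)$. The densities of the two measures are therefore both at least $\lambda$. They agree when $k\le1$ and differ by at most $e(3\lambda)^k$ otherwise. The squared Hellinger distance is thus at most
$$\lambda^{-1}\sum_{k\ge2}\frac{e\,(3\lambda)^{2k}}{k!}\lesssim\lambda^3.\qquad\square$$
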